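\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\DeclareMathOperator{\disc}{disc}
\newcommand{\cF}{\mathcal F}
\newcommand{\cN}{\mathcal N}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\bp}{\mathbf p}
\newcommand{\bq}{\mathbf q}
\newcommand{\bv}{\mathbf v}
\newcommand{\bz}{\mathbf z}
\newcommand{\bs}{\boldsymbol\sigma}

\title{A Short Proof of the Kuznetsov--Mohri Bound\\
for Forecasting Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the learning bound of Kuznetsov
and Mohri for non-stationary non-mixing processes. We read the sample off a
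random path in the tree that defines the expected sequential covering
number. The martingale deviation of each function is then exactly a
conditional expectation of a Rademacher sum on that tree. This one-line
identity replaces the sequential symmetrization argument. The proof covers
arbitrary real weights and gives the constants as originally stated, which
we show to be optimal.
\end{abstract}

\section{Introduction}

A forecaster learns from a single trajectory, whose points depend on one
another and whose distribution may change over time. Early learning
guarantees for such data, for example those of \citet{Yu1994}, assume that
the process is stationary and mixing. \citet{KM2015,KM2018,KM2020} removed
both assumptions. Their main theorem \citep[Theorem~1]{KM2018} controls the
error of the next forecast through a discrepancy, which measures
non-stationarity, and the expected covering number of the loss class on a
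random tree generated by the process.

Covering numbers on trees are due to \citet{RST2010}, and the random tree to
\citet{RST2011}. Uniform martingale tail bounds in terms of worst-case trees
were given by \citet{RST2015}, \citet{RS2017} and \citet{BDR2021}. These
works rely on \emph{sequential symmetrization}, as does the only proof of
the Kuznetsov--Mohri theorem known to us. That proof adds a tangent copy of
the sample, exchanges points between the two copies to reach a process on
two trees, and then separates the trees in order to discard one.

In this paper, we start from the tree and find the sample inside it. At each
node of a random path, a fair coin decides whether the label is the next
observation or an unused draw from the same distribution. Averaging over
this coin gives identity~\eqref{eq:key} below, and what remains is a
Chernoff bound for finitely many martingales.

The closest antecedent of this identity that we know is due to
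\citet[Section~4.1]{WM2023}. In the i.i.d.\ supersample setting of
\citet{SZ2020}, they write the expected generalization error of an algorithm
as twice the correlation between the selecting signs and the losses on one
column of the supersample. Our identity is a version of theirs for dependent
data that holds conditionally on the whole sample, and it is this
conditioning that produces a tail bound. \citet{FF2026} use supersamples to
obtain information-theoretic bounds for adaptively collected data. Averaging
over random selectors before applying Jensen's inequality is also familiar
from the decoupling of quadratic forms \citep[Section~6.1]{Vershynin2018}.
Our last step is the standard argument of \citet{Hoeffding1963} and
\citet{Azuma1967}, which Kuznetsov and Mohri use as well.

Section~\ref{sec:prelim} recalls the definitions. Section~\ref{sec:bounds}
gives the proof and compares it with the original one.
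Section~\ref{sec:optimal}, which is not needed for the proof, shows that the
constants cannot be improved.

\section{Preliminaries}
\label{sec:prelim}

We work in the setting of \citet{KM2018}. Let $Z_1,\ldots,Z_{T+1}$ be a
process with values in $\cZ$, law $\bp$ and conditional distributions
$\bp_t(\cdot\mid\bZ_1^{t-1})$, where $\bZ_1^t=(Z_1,\ldots,Z_t)$. The learner
observes $\bZ_1^T$. A hypothesis $h$ is represented by its loss
$f(x,y)=L(h(x),y)$, where $L$ is non-negative and bounded by $M>0$. Thus the
hypothesis set gives a class $\cF$ of measurable functions
$f\colon\cZ\to[0,M]$. We fix a non-zero vector of weights
$\bq\in\mathbb R^T$, of arbitrary signs, and write
\[
P_t f=\E[f(Z_t)\mid\bZ_1^{t-1}]=\int f(u)\,\bp_t(du\mid\bZ_1^{t-1}).
\]
All conditional expectations below are explicit integrals against the
kernels $\bp_t$, so no exceptional null set depends on $f$. As is customary,
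suprema over $\cF$ and covering numbers are taken to be measurable; this is
automatic when $\cF$ is countable. The quantity to be bounded is
\[
\Phi(\bZ_1^T)=\sup_{f\in\cF}\Big(P_{T+1}f-\sum_{t=1}^T q_t f(Z_t)\Big).
\]

\subsection{Sequential Complexities}

A \emph{tree} $\bz$ of depth $T$ assigns to each \emph{path}
$\bs\in\{\pm1\}^T$ labels $z_1(\bs),\ldots,z_T(\bs)$, where $z_t(\bs)$
depends only on $\sigma_1,\ldots,\sigma_{t-1}$. For a $\cZ$-valued tree
$\bz$, the \emph{sequential covering number} $\cN_1(\alpha,\cF,\bz)$ is the
least size of a set $V$ of real-valued trees such that, for every $f\in\cF$
and every path $\bs$, some $\bv\in V$ satisfies
\begin{equation}
\label{eq:cover}
\|\bq\|_\infty\sum_{t=1}^T\big|v_t(\bs)-f(z_t(\bs))\big|\le\alpha .
\end{equation}
Truncating labels to $[0,M]$ preserves \eqref{eq:cover}, so we take all
covers to be $[0,M]$-valued.

The random tree $\bz\sim T(\bp)$ is grown from the root. Every node carries
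a \emph{history}, which is empty at the root. At a node with history
$\mathbf x\in\cZ^{t-1}$, two fresh independent points are drawn from
$\bp_t(\cdot\mid\mathbf x)$. The child $+1$ receives the history $\mathbf x$
extended by the first point, and the child $-1$ receives $\mathbf x$
extended by the second. The label of the node is the first point. The
\emph{expected sequential covering number} is
$\E_{\bz\sim T(\bp)}[\cN_1(\alpha,\cF,\bz)]$.

\subsection{Discrepancy Measure}

The \emph{discrepancy} compares the conditional risk at time $T+1$ with the
weighted conditional risks at earlier times:
\[
\disc(\bq)=\sup_{f\in\cF}\Big(P_{T+1}f-\sum_{t=1}^T q_t P_t f\Big).
\]
Like $\Phi$, it is a function of $\bZ_1^T$.

\section{Generalization Bounds}
\label{sec:bounds}

We now state and prove the theorem. The only outside facts used are the
inequalities of Markov and Jensen and the estimate $\cosh x\le e^{x^2/2}$.

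\begin{theorem}[Kuznetsov and Mohri]
\label{th:main}
For any process $\bp$ and any $\epsilon>2\alpha>0$,
\[
\P\big(\Phi(\bZ_1^T)-\disc(\bq)\ge\epsilon\big)
\le\E_{\bz\sim T(\bp)}\big[\cN_1(\alpha,\cF,\bz)\big]
\exp\bigg(-\frac{(\epsilon-2\alpha)^2}{2M^2\|\bq\|_2^2}\bigg).
\]
\end{theorem}

\begin{proof}
Grow $\bz\sim T(\bp)$, choose an independent uniform path $\bs$, and let
$\bZ_1^T$ be the history at the end of this path. At its $t$-th node, two
points are drawn from $\bp_t(\cdot\mid\bZ_1^{t-1})$. One becomes $Z_t$, and
the other is never used along the path. Hence, whatever $\bs$ is, $\bZ_1^T$
is distributed according to $\bp$: it is independent of $\bs$ and can serve
as the sample. Moreover, given $(\bs,\bZ_1^T)$, the unused points are still
independent draws from the distributions $\bp_t(\cdot\mid\bZ_1^{t-1})$.

The label $z_t(\bs)$ is $Z_t$ if $\sigma_t=1$, and is the unused point if
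$\sigma_t=-1$. Averaging the two cases gives, for every $f\in\cF$,
\begin{equation}
\label{eq:key}
\E\big[\sigma_t\big(M-2f(z_t(\bs))\big)\bigm|\bZ_1^T\big]
=\frac{M-2f(Z_t)}{2}-\frac{M-2P_tf}{2}
=P_tf-f(Z_t).
\end{equation}
For a real-valued tree $\bv$, put
$S(\bv)=\sum_{t=1}^T q_t\sigma_t(M-2v_t(\bs))$, and let
$R=\sup_{f\in\cF}S(f\circ\bz)$. By \eqref{eq:key},
\begin{equation}
\label{eq:dom}
\Phi(\bZ_1^T)-\disc(\bq)
\le\sup_{f\in\cF}\sum_{t=1}^T q_t\big(P_tf-f(Z_t)\big)
\le\E[R\mid\bZ_1^T].
\end{equation}

Now fix $\bz$ and a smallest cover $V$. We may assume that it is finite for
almost every $\bz$, since otherwise there is nothing to prove. By
\eqref{eq:cover}, $R\le2\alpha+\max_{\bv\in V}S(\bv)$. In $S(\bv)$, the
coefficient of $\sigma_t$ is determined by the earlier signs and has
absolute value at most $M|q_t|$. Averaging over $\sigma_T,\ldots,\sigma_1$
in turn, we get for $\lambda>0$
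\[
\E_{\bs}\,e^{\lambda(R-2\alpha)}
\le\sum_{\bv\in V}\E_{\bs}\,e^{\lambda S(\bv)}
\le|V|\prod_{t=1}^T\cosh(\lambda Mq_t)
\le\cN_1(\alpha,\cF,\bz)\,e^{\lambda^2M^2\|\bq\|_2^2/2}.
\]
By \eqref{eq:dom} and the inequalities of Markov and Jensen,
\[
\P\big(\Phi(\bZ_1^T)-\disc(\bq)\ge\epsilon\big)
\le\E\,e^{\lambda(R-\epsilon)}
\le\E\big[\cN_1(\alpha,\cF,\bz)\big]\,
e^{-\lambda(\epsilon-2\alpha)+\lambda^2M^2\|\bq\|_2^2/2}.
\]
Take $\lambda=(\epsilon-2\alpha)/(M^2\|\bq\|_2^2)$.
\end{proof}

Solving for $\epsilon$ recovers the learning guarantee of
\citet[Corollary~2]{KM2018}.

\begin{corollary}
Let $\delta\in(0,1)$. Outside an event of probability at most $\delta$,
every $f\in\cF$ and every $\alpha>0$ satisfy
\[
\E[f(Z_{T+1})\mid\bZ_1^T]\le\sum_{t=1}^T q_tf(Z_t)+\disc(\bq)+2\alpha
+M\|\bq\|_2\sqrt{2\log
\frac{\E_{\bz\sim T(\bp)}[\cN_1(\alpha,\cF,\bz)]}{\delta}} .
\]
\end{corollary}

\begin{proof}
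The sum $b(\alpha)$ of the last two terms is not random, and
$\P(\Phi-\disc>b(\alpha))\le\delta$ by Theorem~\ref{th:main}. Along a
sequence for which $b(\alpha)$ decreases to $\inf b$, these events increase
to $\{\Phi-\disc>\inf b\}$, which therefore has probability at most
$\delta$.
\end{proof}

For comparison, the proof in \citet{KM2018} reaches a Rademacher sum on one
tree in five steps:
\begin{enumerate}
\item a decoupled tangent sequence is introduced through Jensen's
inequality;
\item a separate lemma, adapted from \citet[Theorem~3]{RST2011}, exchanges
points inside $T$ nested expectations and yields a process on two trees;
\item the supremum of this process is split into one supremum per tree;
\item Young's inequality separates the two exponential moments;
\item a symmetry between the two trees identifies these moments.
\end{enumerate}
Identity~\eqref{eq:key} and one use of Jensen's inequality do the work of
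all five. The two arguments share one observation, namely that the law of
the history does not depend on the path. Our unused points do form a tangent
sequence, but they already come with the definition of $T(\bp)$, and the
computation involves only the conditional mean of $f$ at one of them at a
time. No second tree enters the sum, so none has to be removed.

The identity also accounts for the constant. The last display of the proof
in \citet{KM2018} has the exponent
$-\lambda(\epsilon-2\alpha)+2\lambda^2M^2\|\bq\|_2^2$, whose minimum gives
$8M^2$ in the denominator rather than the stated $2M^2$. That argument can
be repaired by centering the losses at $M/2$. Here the centering is already
part of \eqref{eq:key}.

\section{Optimality of the Constants}
\label{sec:optimal}

A class that shatters almost every sample shows that the short proof loses
nothing in the exponent. We cover this class using the classical random
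construction of covering codes \citep[see][]{CHLL1997}.

\begin{proposition}
Let $C,c>0$ and $\kappa\in[0,2]$ be constants such that
\[
\P\big(\Phi(\bZ_1^T)-\disc(\bq)\ge\epsilon\big)
\le C\,\E_{\bz\sim T(\bp)}\big[\cN_1(\alpha,\cF,\bz)\big]
\exp\bigg(-\frac{c\,(\epsilon-\kappa\alpha)^2}{M^2\|\bq\|_2^2}\bigg)
\]
in every instance of Theorem~\ref{th:main}. Then $\kappa=2$ and $c\le1/2$.
\end{proposition}

\begin{proof}
Let the $Z_t$ be independent and uniform on $[0,1]$, let $q_t=1/T$ and
$M=1$, and let $\cF$ consist of the indicators of finite unions of intervals
with rational endpoints. Then $\disc(\bq)=0$. Also $\Phi=1$, since $f$ can
vanish on the sample and have mean arbitrarily close to $1$.

Fix a rational $\alpha\in(0,1/2)$, take $T$ with $\alpha T$ an integer, and
put
\[
D=\log2+\alpha\log\alpha+(1-\alpha)\log(1-\alpha),
\qquad
\beta=2^{-T}\binom{T}{\alpha T}.
\]
The binomial distribution with parameters $(T,\alpha)$ gives its mode
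$\alpha T$ mass at least $1/(T+1)$, which means that
$\beta\ge e^{-TD}/(T+1)$. Draw $n=\lceil T/\beta\rceil$ independent uniform
vectors from $\{0,1\}^T$. The probability that some point of the cube is at
Hamming distance more than $\alpha T$ from all of them is at most
$2^T(1-\beta)^n\le(2/e)^T<1$. So some $n$ vectors cover the cube at radius
$\alpha T$. Viewed as trees that are constant on each level, they satisfy
\eqref{eq:cover} on every $\bz$. Hence
$\cN_1(\alpha,\cF,\bz)\le2T(T+1)e^{TD}$.

With $\epsilon=1$, the assumed bound gives
$1\le2CT(T+1)\exp\big(TD-cT(1-\kappa\alpha)^2\big)$. Letting $T\to\infty$,
we find
\[
c(1-\kappa\alpha)^2\le D=\tfrac12(1-2\alpha)^2+O\big((1-2\alpha)^4\big).
\]
As $\alpha\to1/2$, this forces first $\kappa=2$ and then $c\le1/2$.
\end{proof}

The non-negativity of the loss, which is assumed in \citet{KM2018}, is
needed for these constants. In the example above, replace each $f$ by
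$2f-1$, so that $|f|\le1$, and take $T=1$, $\epsilon=2$ and $\alpha=1/4$.
The probability in Theorem~\ref{th:main} is then $1$, while the right-hand
side is at most $2e^{-9/8}<1$. For a class with values in $[-M,M]$, applying
the theorem to the functions $f+M$ gives the bound with $8M^2$ in place of
$2M^2$.

\section{Conclusion}

The random tree in the Kuznetsov--Mohri bound already contains a copy of the
sample. Conditioning on that copy turns a Rademacher sum on the tree into
the martingale deviation that one wants to control. A Chernoff bound then
gives the theorem for every process and every weight vector, with optimal
constants in the exponent.

\end{document}
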